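# End-to-End Delay in Memoryless Mobile Ad Hoc Networks: Coding Nearly Replaces Mobility Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

The least end-to-end delay at which a mobile ad hoc network (MANET) can carry given traffic has so far been studied for particular mobility laws and relaying protocols. For every fixed $\varepsilon>0$, this paper determines it within a factor $n^{\varepsilon}$ in both rate and delay. The result covers arbitrary unicast flows in any large $n$-node network whose contacts are symmetric, i.i.d. over time slots and weakly correlated within a slot. This includes independent contacts with arbitrary probabilities, and cell-partitioned networks of polylogarithmic density whose independent nodes have arbitrary location laws. The answer is given by linear programs in which mobility enters only through the pairwise contact probabilities. The lower bound holds for all codes, even those that know every future contact. The matching scheme is a linear code that knows only the past. We assume constant-rate sources, polynomially bounded parameters, unrestricted packet length, storage and computation, and free network-wide feedback of past link states.

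## 1 Introduction

A MANET moves data through short, unplanned contacts between its nodes. Whether it can support a delay-sensitive service depends on the least end-to-end delay, queueing included, at which the offered traffic can be carried. Two obstacles make this quantity hard to find. Flows compete for the same contacts, and a node that hands over data does not know whom the receiver will meet next.

Available results address these obstacles in special settings. Neely and Modiano [2] showed that packet replication in a uniform cell-partitioned network requires $\text{delay}/\text{rate}=\Omega(n)$. Other tradeoffs were obtained with adjustable radio ranges and source coding [3, 4], with network coding [5], and with mobility around home points [6]. Gao et al. [1] built a Quasi-Birth-and-Death model for the end-to-end delay of one two-hop protocol under uniform i.i.d. mobility, and named general MANETs as the further goal. Each of these works fixes a family of mobility laws and a class of relaying operations.

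For static undirected networks, Haeupler, Wajc and Zuzic [7] characterized the completion time of arbitrary unicasts, over all codes, within polylogarithmic factors. Theirs is the closest result to ours, and it is sharper in the static case. A static network, however, leaves nothing to predict.

This paper treats arbitrary contact probabilities and arbitrary flows together. Its contributions are the following.

- We define a time $T^*(\lambda)$ from the traffic $\lambda$ and the pairwise contact probabilities. When contacts are i.i.d. over slots, every code has expected delay at least $(T^*(\lambda)-1)/2$, even if it knows the future (Theorem 1).
- We construct a causal linear code that carries the traffic $n^{-\varepsilon}\lambda$ with expected delay at most $n^{\varepsilon}T^*(\lambda)$ (Theorem 2). Neither loss depends on the number of hops. Perfect mobility prediction is therefore worth at most a factor of order $n^\varepsilon$ in rate and delay.
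- For uniform mobility within distance $2\rho$ of a home point, we show that throughput $\rho/\sqrt n$ and delay $\sqrt n/\rho$ are attainable together, up to $n^\varepsilon$.

Throughout, sources have constant rates, and packet length, storage and computation are unrestricted. The construction uses packets of length exponential in a power of $n$. It also needs the correlation condition (1) below, polynomially bounded parameters, and free feedback of past link states to all nodes. We do not treat mobility that is correlated in time.

The final coding step builds on the retrospective scheme of Maddah-Ali and Tse [8] and on coded caching [9], which were connected in [10]. Alternating forms have been used for storage codes in [11], and relaying through intermediate nodes in two phases goes back to Valiant [21]. The main new difficulty is to separate the flows, causally, inside an arbitrary random network. Our route constraints are spread conditions in the sense of [13]. Other tools are credited where they are used.

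Section 2 gives the system models, and Section 3 develops the framework. Section 4 derives the bounds on delay and throughput. Section 5 works out an example, and Section 6 concludes.

## 2 System Models

### 2.1 Network Models

**Contact model:** There are $n$ nodes and time is slotted. In each slot some pairs of nodes are in contact. The contact graphs of different slots are i.i.d. A *link* is an ordered pair $e=(u,v)$, and $p_e$ is the probability that $u$ and $v$ are in contact, so $p_{(u,v)}=p_{(v,u)}$. A link in contact can carry one packet, whose contents may be forwarded from the next slot on.

**Traffic model:** A packet consists of $B$ *symbols*. There is a finite family of flows with arbitrary sources and destinations. Flow $f$ generates $\lambda_fB$ symbols in every slot, where $\lambda_fB$ is a positive integer. Symbols are independent uniform bit strings. The traffic $\theta\lambda$ is obtained by shortening every symbol by the factor $\theta$. A scheme may choose the packet length, provided that each symbol has at least four bits.

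### 2.2 MAC Protocol

A medium access control (MAC) protocol *schedules*, in each slot, a set of links in contact. The scheduled sets are i.i.d. We call the MAC *$\kappa$-regular* if, for every link $e$ and every set $R$ of links,

$$
\Pr(e\text{ is scheduled})=\frac{p_e}{\kappa},\qquad
\Pr(\text{all of }R\text{ is scheduled})\le\prod_{e\in R}p_e. \tag{1}
$$

If pairs are in contact independently, giving each contact a random direction is $2$-regular.

The second example is the cell-partitioned torus of [1], with $m\times m$ cells. Nodes choose their cells independently, each from its own law. They are in contact when their cells coincide or are neighbors. Cells whose coordinates agree modulo $\alpha$ form an equivalent-class, where $\alpha\ge3$ divides $m$ and is large enough to prevent interference. Each slot activates a uniformly random class. In each active cell, a random node transmits to a random other node in the nine cells that it covers.

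*Lemma 1:* If the expected number of nodes in every cell is at most $\nu$, this MAC can be thinned to be $\kappa$-regular with $\kappa=\alpha^2(9\nu+2)^2$.

*Proof.* Scheduled links share no nodes, and node-disjoint contacts are independent. This gives the second part of (1). Now fix positions of $u$ and $v$ in contact, and let $X$ count the other nodes covered by $u$. Then $\mathbb EX\le9\nu$. By Jensen's inequality, $(u,v)$ is scheduled with probability at least $\alpha^{-2}\mathbb E(X+2)^{-2}\ge1/\kappa$. Independent thinning gives equality in the first part and preserves the second. ∎

### 2.3 Communication Schemes

A node may send any function of its own symbols and its earlier receptions. All nodes know the network law and share the scheme's randomness.

**Clairvoyant schemes** know all past and future contacts. They may use every contact in both directions, without interference.

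**Causal schemes** use only scheduled links. Every node knows which links were scheduled in earlier slots. About the current slot it knows only its own scheduled links, and about the future it knows nothing.

## 3 Theoretical Framework

### 3.1 Preliminaries

The *batch* of length $T$ consists of the symbols generated in $T$ slots. We call these symbols *jobs*. Job $z$ has its own source *port* $s_z$ and destination port $d_z$, located at the corresponding nodes.

A *timed link* is a pair $a=(e,t)$, and we put $p_a=p_e$. For a set $R$ of timed links, let $p(R)=\prod_{a\in R}p_a$. A *route* of horizon $T$ is a walk, possibly empty, whose links have strictly increasing times in $\{1,\dots,T\}$.

For a measure $\Pi$ on routes between ports, $|\Pi|$ is its total mass and $\Pi[R]$ is the mass of the routes containing $R$. The restrictions to routes that start at port $u$ and that end at port $w$ are $\Pi_u$ and $\Pi^w$. We call $\Pi$ a *transfer* if

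$$
\Pi[R]\le Bp(R)\quad(R\ne\emptyset),\qquad
\Pi_u[R],\ \Pi^u[R]\le p(R)\quad(\text{all }u,R). \tag{2}
$$

The time reversal of a transfer is a transfer, because $p$ is symmetric.

*Definition 1:* $T^*(\lambda)$ is the least integer $T\ge1$ with the following property. For every subset $A$ of the batch of length $T$, there is a transfer of horizon $2T$ and mass at least $|A|/4$ from the source ports of $A$ to the destination ports of $A$.

For each $A$ this is a linear program. Its routes need not join a source port to its own destination port.

**Parameters.** Fix $\varepsilon\in(0,1)$ and an integer $C_1\ge1$, and write $T=T^*(\lambda)$. In the rest of this section the MAC is $\kappa$-regular, $n$ is large, and

$$
B,\ T,\ \sum_f\lambda_f\le n^{C_1},\qquad \kappa\le(\log n)^{C_1}. \tag{3}
$$

Put $N=n^{10(C_1+1)}$ and $\ell=\lceil100\log_2N\rceil$. Every period below lasts at most $nT$ slots. Thus $N$ exceeds the number of pairs of ports, and the number of pairs formed by a job and a timed link.

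Choose a constant integer $J$ with $\xi:=N^{2/J}\le n^{\varepsilon/4}$, and set

$$
\Gamma=2\xi\ell,\qquad x_j=\xi^{-j},\qquad y_0=1,\qquad y_j=x_j/B\ \ (j\ge1),\qquad \Lambda_j=N^{\delta C_0^{\,j}}.
$$

Here $C_0$ is an absolute constant fixed in the proof of Lemma 5. The constant $\delta>0$ is so small that $\Lambda_J\le n^{\varepsilon/20}$.

**Dilation.** Move each link of a route from slot $t$ to slot $2t-1$ or $2t$, independently and uniformly. This doubles the horizon and removes a factor $2^{|R|}$ from any bound on $\Pi[R]$.

### 3.2 Runs and Plans

In a *run*, each job $c$ acts as a *root* whose data start at $s_c$. Before each slot, every link $a$ of that slot receives *reservations* $r_c(a)\ge0$. They depend only on earlier slots and satisfy $\sum_cr_c(a)\le\Gamma B$. The excess factor $\Gamma$ will be paid once, in the final rate.

An *outcome* of a run is a measure $F$ on routes from source ports to ports, all of whose links were scheduled, such that $F_c[a]\le r_c(a)$. Here $F_c$ means $F_{s_c}$. An outcome may be chosen with hindsight, since random linear coding will achieve it without knowing it.

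A *plan*, formed at the end of a run, is a measure $\Pi$ on pairs (past, continuation). The *past* is a scheduled route of the run from some $s_c$ to a node. The *continuation* is a route in the following period from that node to a port. For plans, $\Pi[R]$ refers to continuations, and $\Pi\langle a\rangle$ is the mass whose past contains $a$. A plan has *level $j$* if:

- **(P1)** $\Pi[R]\le Bp(R)$ and $\Pi_c[R]\le x_jp(R)$ for $R\ne\emptyset$.
- **(P2)** $\Pi^w[R]\le p(R)$ and $\Pi_c^w[R]\le y_jp(R)$ for all $R$.
- **(P3)** $|\Pi_c|\le1$, $\Pi\langle a\rangle\le B$ and $\Pi_c\langle a\rangle\le r_c(a)$. Every nonzero reservation made so far is at least $x_j$.

At a higher level, the data of each root are spread more thinly. The next lemma shows that hindsight turns a plan into actual routes, however many hops they have.

*Lemma 2:* Let $\Pi$ be a level-$j$ plan of horizon $T'$, and let the numbers $y_{cw}$ satisfy $\Pi_c^w[R]\le y_{cw}p(R)$ for all $R$. The schedule of at most $N^\delta T'$ further slots determines a measure $F$ on scheduled routes from source ports to ports such that

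$$
F[a]\le B,\qquad |F_c|\le1,\qquad |F^w|\le1,\qquad |F_c^w|\le y_{cw}. \tag{4}
$$

Moreover, $F_c[a]\le r_c(a)$ on old links, $F_c[a]\le x_j$ on new links, and $\mathbb E|F|\ge|\Pi|/\ell^{O(1/\delta)}-N^{-4}$.

*Proof.* See Appendix A. ∎

The next lemma is the key step. A causal run either follows its plan, or its failure to do so spreads the data further.

*Lemma 3:* In the setting of Lemma 2, the run can be extended by at most $N^\delta T'$ slots so that it has an outcome $F'$ satisfying (4) and ends with a level-$(j+1)$ plan $\Pi'$ of horizon at most $2N^\delta T'$, where

$$
\mathbb E\big(|F'|+|\Pi'|\big)\ge N^{-\delta}|\Pi|-N^{-3}.
$$

*Proof.* Take $F$ from Lemma 2 and put $\sigma=x_j/(\xi B)=y_{j+1}$. Let $\mathbb E_t$ denote expectation given all slots before $t$.

**Reservations.** We admit roots to links in time order. For a link $a$ in slot $t$, consider the routes of $F_c$ that contain $a$ and whose earlier new links all admitted $c$. Let $\mu_c(a)$ be the $\mathbb E_t$-expectation of their mass.

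Examine the roots in decreasing order of $\mu_c(a)$. Admit the current root if $\mu_c(a)$ exceeds $\sigma$ times the total over all roots not yet admitted. Stop at the first failure, or after $\lceil\ell/\sigma\rceil$ admissions. Set $r_c(a)=x_j$ for admitted roots and $r_c(a)=0$ otherwise. These reservations sum to at most $\Gamma B$.

Let $F'$ be the part of $F$ admitted on all its new links. It is an outcome satisfying (4). Every other route is *stopped* at the first new link that does not admit its root.

Let $Y(a)$ be the sum of $\mu_c(a)$ over the roots not admitted to $a$. Each admission multiplies the remaining total by at most $1-\sigma$. Hence $Y(a)\le e^{-\ell}B$ if the admission limit was reached. Ignore those links, and those with $Y(a)=0$. On every other link, each rejected root has $\mu_c(a)\le\sigma Y(a)$.

**The new plan.** Split a route stopped at $a$ into its *head*, before $a$, and its *tail*, from $a$ on. Let $U_a$ and $V_a$ be the $\mathbb E_t$-expected measures of these heads and tails. Both have mass $Y(a)$. Each head is a scheduled route that ends at the transmitter of $a$. Define

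$$
\Psi=\sum_a\frac{U_a\otimes V_a}{Y(a)},
$$

reading heads as pasts and tails as continuations in a fresh period. Since heads and tails are now paired independently,

$$
\Psi_c[R]\le\sigma\Psi[R],\qquad \Psi_c^w[R]\le\sigma\Psi^w[R]. \tag{5}
$$

**Bounds on $\Psi$.** We use a classical inequality [16]. Suppose that $W_t\ge0$ and $\mathbb E_t\sum_{s\ge t}W_s\le b$ for all $t$. Then $W=\sum_t\mathbb E_tW_t$ satisfies

$$
\Pr(W>\tau b)\le2e^{-\tau/2}. \tag{6}
$$

Indeed, expanding $W^q$ over nondecreasing indices and summing from the last index gives $\mathbb EW^q\le q!\,b^q$.

For $R\ne\emptyset$, let $W_t$ be the mass stopped in slot $t$ whose tail contains $R$. Then $\Psi[R]\le W$. We may assume that the links of $R$ lie in distinct slots. If one of them precedes $t$, then $\sum_{s\ge t}W_s=0$. Otherwise this sum is at most $B\,\mathbf 1\{R\text{ is scheduled}\}$, because each route is stopped at most once. So (6) applies with $b=Bp(R)$.

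In the same way, (6) applies to $\Psi^w[R]$ with $b=p(R)$, to $|\Psi_c|$ with $b=1$, and to $\Psi\langle a\rangle$ with $b=B$. It applies to $\Psi_c\langle a\rangle$ with $b=r_c(a)$ on old links and $b=x_j$ on new links. On a new link, $\Psi_c\langle a\rangle=0$ unless $c$ was admitted.

Take $\tau=\ell(|R|+1)\le\ell2^{|R|}$, with $R=\emptyset$ for the bounds that involve no set. There are at most $N^{|R|+2}$ bounds for each size of $R$, so all hold with probability at least $1-N^{-10}$. In that case let $\Pi'$ be the dilation of $\Psi/\ell$. Otherwise let $\Pi'=0$. By (5), $\Pi'$ has level $j+1$.

Finally, $\mathbb E|\Psi|$ is the expected stopped mass, apart from at most $N^2e^{-\ell}$ on ignored links. Also $|\Psi|\le N^2$ always. The mass bound follows from Lemma 2. ∎

### 3.3 Gathering and Scattering

Definition 1 does not pair sources with their own destinations. The following lemma recovers enough of the pairing. A similar passage from pairwise distances to all-pairs distances is used in [7].

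*Lemma 4:* Let $A$ be a set of $k$ jobs and $0<\eta<1$. There is a transfer $Q^*$ of horizon $2T$ between the ports of $A$ with the following property. If a partition of these ports separates $s_z$ from $d_z$ for at least $\eta k$ jobs, then $Q^*$ has mass $\Omega(\eta^2k/\log N)$ between different parts.

*Proof.* Transfers form a compact convex set. By the minimax theorem, it suffices to find one for each probability distribution on such partitions. Let $\operatorname{dist}(u,w)$ be the probability that $u$ and $w$ are separated. This is a pseudometric, and at least $\eta k/2$ jobs have $\operatorname{dist}(s_z,d_z)\ge\eta/2$. Call these jobs far.

By [17], a pseudometric on at most $N$ points has a random partition into parts of diameter less than $\eta/2$, such that each ball of radius $\Delta=\Omega(\eta/\log N)$ lies in one part with probability at least $1/2$. Color the parts red or blue, independently and uniformly. Let $A'$ consist of the far jobs $z$ for which $d_z$ is blue and the $\Delta$-ball around $s_z$ is red.

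Each far job belongs to $A'$ with probability at least $1/8$. Fix a choice with $|A'|\ge\eta k/16$. Every source port of $A'$ is at distance at least $\Delta$ from every destination port of $A'$. The transfer given for $A'$ by Definition 1 therefore has expected mass at least $\Delta|A'|/4$ between parts. ∎

We can now assign the data of each job $z$ to encoders located at source ports $s_v$.

*Lemma 5:* Put $\Lambda=\Lambda_J^3$. There are fixed weights $\omega(z,v)\in\{0\}\cup[N^{-2},N]$ with $\sum_v\omega(z,v)\ge1/\Lambda$ for every job $z$, and two runs of length at most $\Lambda T$, with these properties.

- With probability at least $1-1/N$, the *gather run* has an outcome with $|F_z^{s_v}|\ge\omega(z,v)$ for all $z,v$.
- With probability at least $1-1/N$, the *scatter run* has an outcome with $|F_v^{d_z}|\ge\omega(z,v)$ for all $z,v$.

All nonzero reservations in both runs are at least $N^{-2}$.

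*Proof.* We first serve part of an arbitrary set $A$ of $k\ge1$ jobs, using only their ports.

Call level $j$ *reachable* if some run of length at most $\Lambda_jT$ ends with a level-$j$ plan of horizon at most $\Lambda_jT$ and expected mass at least $k/\Lambda_j$. Level $0$ is reachable, by leaving each root at its own port. Level $J$ is not, because (P2) bounds the mass by $Ny_J\le1/N$. Fix $j$ such that level $j$ is reachable and level $j+1$ is not.

Write $X\preceq Y$, or $Y\succeq X$, if $X\le\Lambda_j^{O(1)}Y$ with an absolute exponent. Choose $C_0$ larger than all the finitely many exponents that occur below. Since $\Lambda_{j+1}=\Lambda_j^{C_0}$, Lemma 3 has the following consequence, which we use three times.

> $(*)$ Suppose a run of length $\preceq T$ ends with a level-$j$ plan of horizon $\preceq T$ and expected mass $\succeq k$. Then it extends to a run of length $\preceq T$ with an outcome that satisfies (4) and has expected mass $\succeq k$.

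Indeed, the plan $\Pi'$ in Lemma 3 must have expected mass below $k/\Lambda_{j+1}$.

**Step 1: clusters.** Apply $(*)$ to a run that reaches level $j$, with $y_{cw}=y_j$. Call the outcome $F$. By (4), and because $F$ uses only scheduled links, $Q=\mathbb EF$ is a transfer. Its mass satisfies $|Q|\succeq k$.

Take $Q^*$ from Lemma 4 with $\eta=|Q|/(8k)$. Let $H$ be one eighth of the sum of $Q$, $Q^*$ and their time reversals. Then $H$ is a transfer of horizon $\preceq T$. The matrix $H(u,w)=|H_u^w|$ is symmetric, with row sums at most $1/2$.

We use the standard recursive decomposition into expanders [20]. Start with all $2k$ ports in one cluster. Split a cluster $K$ whenever it has a subset $U$ with $|U|\le|K|/2$ and $H(U,K\setminus U)<\phi|U|$. A port is on the smaller side at most $\log_2N$ times. Hence the $H$-mass between final clusters is $O(\phi k\log N)$.

Choose $\phi\succeq1$ small enough that at least half of $Q$ stays within clusters and, by Lemma 4, fewer than $\eta k$ jobs have separated ports. Since $|Q_c|\le1$, at least $|Q|/4=2\eta k$ roots send mass at least $|Q|/(4k)$ into their own cluster. Let $\mathcal G$ consist of those among them whose two ports lie in one cluster, denoted $K(c)$. Then $|\mathcal G|\ge\eta k\succeq k$.

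**Step 2: a plan that fills each cluster.** Delete from $H$ the routes between clusters, and add empty routes to make every row sum equal to one. This gives a transfer whose endpoint matrix $M$ is symmetric and stochastic, with diagonal at least $1/2$.

On each cluster $K$, the conductance of $M$ is at least $\phi$, so its spectral gap is at least $\phi^2/2$ [18]. Thus there is $\tau\preceq1$ such that

$$
\frac1{2|K|}\le M^{t}(u,w)\le\frac2{|K|}\qquad(u,w\in K,\ t\ge\tau). \tag{7}
$$

Define a plan $\Pi$ as follows. Its pasts are the routes of $F_c$ that end in $K(c)$, for $c\in\mathcal G$. Each is continued by $\tau\ell$ steps of the walk $M$. Every step has its own period and follows a route drawn from the transfer.

Let $P(c,w)$ be the mass of pasts from $c$ to $w$. This matrix has entries at most $y_j$, and row and column sums at most one. Split a set $R$ into its parts $R_i$ in the successive periods. Let $M_{R_i}$ be the endpoint matrix of the routes that contain $R_i$. Then

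$$
\Pi_c^w[R]=(PM_{R_1}\cdots M_{R_{\tau\ell}})(c,w).
$$

By (2), $M_{R_i}$ has row and column sums at most $p(R_i)$. If $R_i\ne\emptyset$, its entries sum to at most $Bp(R_i)$. These facts give (P2) and the first part of (P1). They also give $\Pi_c[R]\le\min\{1,y_jB\}\,p(R)=x_jp(R)$ for $R\ne\emptyset$. Property (P3) is inherited from $F$.

We also have

$$
\Pi_c^w[R]\le\frac{2}{|K(c)|}\,2^{|R|}p(R).
$$

For $|R|\ge\ell$ this follows from (P2). For $|R|<\ell$, some $\tau$ consecutive periods avoid $R$, and we apply (7) there.

After dilation, $\Pi$ is therefore a level-$j$ plan that allows $y_{cw}=2/|K(c)|$. By the lower bound in (7), $\mathbb E|\Pi_c^w|\succeq1/|K(c)|$ for all $c\in\mathcal G$ and $w\in K(c)$.

**Step 3: reliable pairs.** For a set $\mathcal E$ of such pairs $(c,w)$, put $\|\mathcal E\|=\sum_{\mathcal E}1/|K(c)|$. This is at most $k$.

Suppose that $\|\mathcal E\|\succeq k$. Restrict $\Pi$ to $\mathcal E$ and apply $(*)$, with $y_{cw}=0$ outside $\mathcal E$. For the resulting outcome $\tilde F$, the variables $X_{cw}=|K(c)|\,|\tilde F_c^w|$ lie in $[0,2]$. For some $\theta\succeq1$ they satisfy

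$$
\sum_{\mathcal E}\frac{\mathbb EX_{cw}}{|K(c)|}\ge6\theta k.
$$

Let $\mathcal E'$ consist of the pairs with $\mathbb EX_{cw}\ge3\theta$. Then $\|\mathcal E'\|\ge\theta k$, and $\Pr(X_{cw}\ge\theta)\ge\theta$ on $\mathcal E'$. Repeat the whole run $\lceil\ell/\theta\rceil$ times and add the outcomes. With probability at least $1-N^{-10}$, every pair of $\mathcal E'$ receives mass at least $\theta/|K(c)|$.

Apply this first to

$$
\mathcal E_1=\{(v,d_z):v,z\in\mathcal G,\ K(v)=K(z)\}.
$$

By the Cauchy–Schwarz inequality, $\|\mathcal E_1\|\ge|\mathcal G|^2/(2k)\succeq k$. We obtain a scatter run, a set $\mathcal E_1'$ and a number $\theta_1$.

Apply it next to $\mathcal E_2=\{(z,s_v):(v,d_z)\in\mathcal E_1'\}$, for which $\|\mathcal E_2\|=\|\mathcal E_1'\|$. We obtain a gather run, a set $\mathcal E_2'$ and a number $\theta_2$.

Put $\omega(z,v)=\min\{\theta_1,\theta_2\}/|K(z)|$ if $(z,s_v)\in\mathcal E_2'$, and zero otherwise. These weights have row sums at most one and total $\succeq k$. Hence at least $k/\Lambda_J$ jobs have row sum at least $1/\Lambda_J$. Both runs last at most $\Lambda_JT$ slots.

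**Step 4: all jobs.** Start with the whole batch, remove the jobs just served, and repeat. After at most $\ell\Lambda_J$ iterations no job remains. Add the weights, concatenate the gather runs, and concatenate the scatter runs. Every nonzero reservation is at least $x_J=N^{-2}$. ∎

### 3.4 Coding with Delayed Feedback

Random linear coding over a scatter run gives the destinations independent mixtures of an encoder's data. The encoder learns the mixing matrix only afterwards. The scheme of [8] resolves such mixtures for $g$ users in $g$ phases, which is too slow here. We double the number of interested users in each round. Alternating forms let us do so without knowing the users' basis in advance.

*Lemma 6:* An encoder holds one *piece* for each of $g$ users. Pieces are vectors of equal length over a finite field $\mathbb F$. In each round the encoder sends vectors $Y_1,\dots,Y_g$, and user $i$ receives $\sum_{i'}G_{ii'}Y_{i'}$. The matrix $G$ is invertible, is independent of the encoder's random choices, and is revealed to all after the round.

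If $\mathbb F$ is large enough and the piece length is suitably divisible, then $1+\log_2g$ rounds deliver all pieces with probability arbitrarily close to one. Every vector sent is at most four pieces long.

*Proof.* For $k=1,2,4,\dots$ we maintain a block $X_S$ for every $k$-set $S$ of users. It has length $1/\binom{g-1}{k-1}$ pieces, so the blocks have total length $g/k$. The invariant is that user $i$ can recover its piece from its receptions and the blocks $X_S$ with $i\in S$. Initially $X_{\{i\}}$ is the piece of user $i$.

Suppose that $k\le g/4$. Divide $X_S$ into $\binom{g-k}{k}$ equal parts. Regard them as the coefficients of a vector-valued alternating $k$-linear form on $\mathbb F^{g-k}$. Choose independent uniform vectors $\varphi_1,\dots,\varphi_g\in\mathbb F^{g-k}$. Let $Y_i$ list, for all $S$, the coefficients of the form $X_S(\varphi_i,\cdot,\dots,\cdot)$. Its length is

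$$
\frac gk\cdot\frac{\binom{g-k}{k-1}}{\binom{g-k}{k}}=\frac{g}{g-2k+1}\le2.
$$

By linearity, user $i$ receives every $X_S(\psi_i,\cdot,\dots,\cdot)$, where $\psi_i=\sum_{i'}G_{ii'}\varphi_{i'}$. The $\psi_i$ are independent and uniform. Over a large field, with high probability, any $g-k$ of them form a basis. Then $X_S$ is determined by the values

$$
X_{S,U}=X_S\big((\psi_i)_{i\in U}\big),\qquad |U|=k,\quad U\cap S=\emptyset,
$$

and every user in $U$ already knows $X_{S,U}$.

For a $2k$-set $W$, list the $\binom{2k}{k}$ values with $S\cup U=W$. Each user in $W$ knows exactly half of them. Let $X_W$ consist of $\frac12\binom{2k}{k}$ Vandermonde combinations of the list. Given $X_W$, every user in $W$ recovers the other half, so the invariant holds for $2k$. The length of $X_W$ is correct because

$$
\binom{g-1}{2k-1}\binom{2k-1}{k-1}=\binom{g-1}{k-1}\binom{g-k}{k}.
$$

Once $k>g/4$, the concatenation $X$ of all blocks is shorter than four pieces. Send independent random scalar multiples of $X$. With high probability each user receives a known nonzero multiple of $X$ and decodes. ∎

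## 4 Delay and Throughput

*Definition 2:* A symbol is *delivered* once its destination can estimate it with error probability at most $1/4$, conditional on all contacts, schedules and shared randomness. Its *end-to-end delay* is the time from generation to delivery. The delay of a scheme is the supremum, over symbols, of the expected end-to-end delay. The infima over clairvoyant and over causal schemes are $D_{\rm clair}(\lambda)$ and $D_{\rm causal}(\lambda)$.

Allowing errors only strengthens the lower bound. Our scheme decodes exactly.

*Theorem 1:* For every network and traffic of Section 2.1,

$$
D_{\rm clair}(\lambda)\ge\frac{T^*(\lambda)-1}{2}.
$$

*Proof.* Take a scheme with delay $D$ and put $T=\max\{1,\lceil2D\rceil\}$. Let $A$ be a set of symbols generated in slots $1,\dots,T$. By Markov's inequality, each is delivered by slot $2T$ with probability at least $1/2$.

Fix the contacts and all other randomness except the symbols. Form a network on the vertices $(u,t)$, $0\le t\le2T$. It has an arc of infinite capacity from $(u,t-1)$ to $(u,t)$. It has an arc of capacity $B$ from $(u,t-1)$ to $(v,t)$ whenever $u$ and $v$ are in contact in slot $t$. For each $z\in A$, add a unit arc from a super-source to the source of $z$ at time $0$. Add another from the destination of $z$ at time $2T$ to a super-sink.

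Consider a finite cut. Let $A'$ consist of the symbols of $A$ that are delivered by slot $2T$ and have neither unit arc cut. Condition on all symbols outside $A'$. By induction on time, everything known on the sink side is a function of the packets on the cut contact arcs.

By Fano's inequality, the estimate of a delivered $b$-bit symbol carries at least $3b/4-1\ge b/2$ bits about it. The symbols are independent, so the cut contact arcs have capacity at least $|A'|/2$. Each other delivered symbol contributes a cut unit arc. Hence the maximum flow is at least half the number of delivered symbols of $A$, and its expectation is at least $|A|/4$.

Decompose a maximum flow into routes and take expectations. A route containing $R$ can occur only when all of $R$ is in contact. This has probability $p(R)$, because the links lie in distinct slots. The arc capacities now give (2). Thus $T^*(\lambda)\le T\le2D+1$. ∎

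*Theorem 2:* Fix $\varepsilon\in(0,1)$ and $C_1$. For all sufficiently large $n$, every network and traffic of Section 2.1 with a $\kappa$-regular MAC and parameters satisfying (3) has

$$
D_{\rm causal}(n^{-\varepsilon}\lambda)\le n^{\varepsilon}\,T^*(\lambda).
$$

The bound is attained by a linear code.

*Proof.* Use the weights and runs of Lemma 5. Put $g(z,v)=\lfloor N^2\omega(z,v)\rfloor$, and let a piece be $1/(8N^2\Gamma B)$ of a packet.

**Executing a run.** Each root starts with some vectors, each at most four pieces long. On a scheduled link $a$, the transmitter sends $\lceil N^2r_c(a)\rceil$ random linear combinations of the vectors of root $c$ that it holds from this run. Different roots are never mixed in transit. Since $\lceil N^2r_c(a)\rceil\le2N^2r_c(a)$, all of this fits in one packet.

Suppose that a root has $g$ vectors and that $g$ users are placed at ports. At the end, each user forms a random combination of the root's vectors at its node. Suppose also that an outcome, multiplied by $N^2$, brings from this root to every port at least its number of users.

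By integrality of flows, there are then $g$ paths from the root to the users that share no transmitted vector. So the determinant of the matrix from the root's vectors to the users is a nonzero polynomial in the coding coefficients. The reservations do not depend on these coefficients. Over a large field the matrix is therefore invertible with probability arbitrarily close to one. This is the random coding argument of [12].

**A frame.** Give job $z$ a payload of $\sum_vg(z,v)\ge N^2/(2\Lambda)$ pieces. This is at least a fraction $1/(16\Gamma\Lambda)$ of a full symbol.

Execute the gather run, with $g(z,v)$ users of root $z$ at port $s_v$. The encoder at $s_v$ obtains $g(z,v)$ coded pieces of job $z$. Taken over all $v$, these pieces determine the payload of $z$.

Each encoder now has at most $N^4$ pieces. It addresses every piece of job $z$ to a separate user at $d_z$. One execution of the scatter run provides one round of Lemma 6 to all encoders at once. Thus $\ell$ executions deliver all pieces, and every destination decodes its payloads.

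The frame fits in $\Phi T$ slots, where $\Phi=\lceil2\ell\Lambda\rceil$. For a large field it succeeds with probability at least $3/4$. All nodes know whether it did, because they know all the matrices. Different frames succeed independently.

**Queueing.** Scale the traffic by $1/(32\Gamma\Lambda\Phi)$. The data generated during two frames then fit into the payloads of one frame. Serve these loads in order, repeating each until its frame succeeds.

Loads arrive every two frames. The service time is geometric, with mean at most $4/3$ and variance at most $4/9$. For constant interarrival time $I$ and service time $S$, Kingman's bound [19] on the mean wait is $\operatorname{Var}S/(2(I-\mathbb ES))$. Here this is at most $1/3$ of a frame. Including the time to collect a load, the expected end-to-end delay is at most $4\Phi T$.

Finally, $\xi\le n^{\varepsilon/4}$ and $\Lambda\le n^{3\varepsilon/20}$. Hence both $32\Gamma\Lambda\Phi$ and $4\Phi$ are at most $n^\varepsilon$ for large $n$. ∎

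*Corollary 1:* Under the assumptions of Theorem 2,

$$
D_{\rm causal}(n^{-\varepsilon}\lambda)\le n^\varepsilon\big(2D_{\rm clair}(\lambda)+1\big).
$$

Here $D_{\rm clair}$ may be taken in any network of Section 2.1 with the same pairwise contact probabilities. The same rate and delay bound can be achieved without coding by a clairvoyant scheme that splits and forwards packets.

*Proof.* Combine the two theorems, noting that $T^*$ depends on the network only through $p$. A clairvoyant scheme knows the outcomes in advance. It can forward uncoded pieces along the integral flows of one gather run and one scatter run. ∎

## 5 An Example: Mobility around Home Points

Take the cell-partitioned network of Section 2.2, with $n=m^2$, $m$ even and $\alpha$ constant. Each cell is the home of one node. In every slot, a node chooses uniformly among the cells within distance $2\rho$ of its home in both coordinates. Assume that $\rho$ divides $m$ and $m\ge5\rho$. The traffic is an arbitrary permutation with a common rate. By Lemma 1, $\kappa=O(1)$.

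*Corollary 2:* For every fixed $\varepsilon>0$ and large $n$, a causal scheme achieves per node throughput $n^{-\varepsilon}\rho/\sqrt n$ with expected delay at most $n^\varepsilon\sqrt n/\rho$. For the permutation that shifts homes horizontally by $m/2$, each of these is optimal within a factor $O(n^\varepsilon)$.

*Proof.* Divide the homes into square boxes of $q=\rho^2$ cells. Nodes in adjacent boxes have contact probability $\Omega(1/q)$. Put $h=m/\rho+\lceil\log_2n\rceil$.

Assign each flow a walk on boxes. It first makes $\lceil\log_2n\rceil$ round trips to a neighboring box, and then follows a row and a column to the destination box. Every box is visited $O(qh)$ times in total.

Give each hop a window of $s$ slots, and delay the start by a uniform number of windows in $\{0,\dots,h-1\}$. Choose each intermediate node uniformly in its box, and each hop uniformly in its window. The expected number of flows in a given box and window is $O(q)$.

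Fix a set $R$ of $r\ge1$ timed links. If $R$ touches neither end of a route, it prescribes at least $r+1$ intermediate nodes. Such routes contribute $O(q)s^{-r}q^{-r-1}$ in total.

If $R$ touches an end, there are at most two possible flows. Then $R$ prescribes at least $r$ intermediate nodes unless it is the whole route. In that case it prescribes $r-1$, and $q\le2^r$.

Thus the route laws of all flows together give $R$ mass $O((2/(sq))^r)$. This is at most $p(R)$ for a large constant $s$. Let $T=O(h)$ be the horizon, and take $B=T$ and $\lambda_f=1/T$. The batch has $B$ jobs per flow. Giving each job the route law of its flow yields a transfer, so $T^*\le T$. Theorem 2, applied with a smaller $\varepsilon$, gives the first claim.

For the shift, one contact joins homes at distance $O(\rho)$. Taking $A$ to be a single job gives $T^*=\Omega(m/\rho)$. The expected number of contacts per slot between the left and right halves of the homes is $O(m\rho)$. Taking $A$ to be all jobs from the left half shows that $T^*$ is finite only at rates $O(\rho/m)$. Theorem 1 completes the proof. ∎

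## 6 Conclusion

For memoryless MANETs with a regular MAC, long packets, delayed link feedback and parameters satisfying (3), the linear programs of Definition 1 determine the best end-to-end delay within $n^\varepsilon$ in rate and delay. To this accuracy, only pairwise contact probabilities matter, and coding with knowledge of the past does as well as any scheme with knowledge of the future. It remains open whether the loss can be made polylogarithmic in this generality, and whether the result survives when feedback must travel through the network or when mobility is correlated in time.

## Appendix A: Proof of Lemma 2

Long routes are the difficulty, because fluctuations multiply from hop to hop. We contract the routes in a bounded number of stages. We then expand them again, normalizing locally at each stage.

Put $h=\lfloor N^{\delta/4}\rfloor$, $q=h\ell^3$ and $L=\lceil9\kappa^2h\ell q\rceil$.

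**A moment bound.** Give each slot of the horizon $L$ physical slots. For $a=(e,t)$, let $X_a$ be $\kappa/(Lp_a)$ times the number of the physical slots of $t$ in which $e$ is scheduled. Let $\nu$ be a measure on sets $S$ of at most $h\ell$ timed links in distinct slots, and put

$$
Z(\nu)=\sum_S\nu(S)\prod_{a\in S}X_a.
$$

Then $\mathbb EZ(\nu)=|\nu|$. We claim that

$$
\nu[R]\le b\,2^{|R|}p(R)\ \text{ for all }R
\quad\Longrightarrow\quad
\mathbb EZ(\nu)^{i}\le(\sqrt2\,b)^{i}\ \text{ for }1\le i\le q. \tag{8}
$$

The argument adapts the moment method of [15]. View $Z(\nu)$ as an average over placements, in which each link chooses one of its $L$ physical slots. By (1), $r\ge1$ distinct links in one physical slot are all scheduled with probability at most $\kappa^{2(r-1)}\prod(p_a/\kappa)$. Expand $Z(\nu)^i$, apply this bound, and sum over the $i$ sets from last to first.

Fix the earlier sets and their placements. A link $a$ of the current set contributes a factor $1$ in an unused slot. It contributes $\kappa^2$ as a new link in a used slot, and $\kappa/p_a$ if it coincides with an earlier placed link. Let $n_a$ count the earlier sets containing $a$, so that $\sum_an_a\le qh\ell$. The average factor is at most

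$$
\Big(1+\frac{q\kappa^2}{L}\Big)\Big(1+\frac{\kappa n_a}{Lp_a}\Big).
$$

The current set therefore contributes at most

$$
e^{\kappa^2qh\ell/L}\sum_R\nu[R]\prod_{a\in R}\frac{\kappa n_a}{Lp_a}
\le b\,e^{3\kappa^2qh\ell/L}\le\sqrt2\,b.
$$

This proves (8). Under its hypothesis, the Markov and Paley–Zygmund inequalities give

$$
\Pr(Z(\nu)>4b)\le e^{-q},\qquad
\Pr\big(Z(\nu)\ge\tfrac12\big)\ge\tfrac18\ \text{ if }|\nu|=b=1. \tag{9}
$$

**Tests.** The *type* of a route is its pair $(c,w)$ of root and final port. A *test* is a triple $(\mathcal C,b,g)$. Here $\mathcal C$ is a set of types such that the restriction $\Pi_{\mathcal C}$ satisfies $\Pi_{\mathcal C}[R]\le bp(R)$ for $R\ne\emptyset$. The function $g$ maps pasts to $[0,1]$, and its integral $\Pi_{\mathcal C}(g)$ is at most $b$.

We will construct $F$ so that, for every test, $F_{\mathcal C}(g)\le b$ and $F_{\mathcal C}[a]\le b$ on all new links. The following tests, at most $N$ in number, then give the lemma.

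| Types $\mathcal C$ | Bound $b$ | Function $g$ |
|---|---|---|
| all | $B$ | $0$, or the indicator that the past contains $a$ |
| root $c$ | $x_j$ | $0$ |
| root $c$ | $1$ | $1$ |
| root $c$ | $r_c(a)>0$ | the indicator that the past contains $a$ |
| final port $w$ | $1$ | $1$ |
| $(c,w)$ | $y_{cw}$ | $1$ |

These are tests by (P1)–(P3) and the hypothesis on $y_{cw}$. For each type, the construction uses only pasts that occur in $\Pi$. So old links with $r_c(a)=0$ need no test.

**Contraction.** Cut each element of the plan into *segments* of depth $0$. The first segment carries the past, and there is one further segment for each slot of the horizon. The endpoints of a segment record its type, node and time. From now on, "links" are links of continuations. Pad with idle segments so that there are $h^d\le N$ segments, where $d=O(1/\delta)$. Call this measure $\Pi^{(0)}$.

Given $\Pi^{(i-1)}$, cut its paths into *blocks* of $h$ consecutive segments. Group the blocks by their two endpoints. Within a group, let $\mathfrak m$ be the induced measure on the blocks that remain.

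While $|\mathfrak m|\ge N^{-10}$, choose a set $R_0$ that maximizes $\mathfrak m[R_0]/(2^{|R_0|}p(R_0))$. Remove all blocks containing $R_0$ and declare their collection to be one segment $I$ of depth $i$, with link set $R_0$. This is the extraction step of spread approximation [14].

Let $\mathfrak m_I$ be the normalized measure on the removed blocks. For a block $\zeta\in I$, let $\zeta^\circ$ be its set of links outside $R_0$. Maximality gives

$$
\mathfrak m_I\{\zeta:R\subseteq\zeta^\circ\}\le2^{|R|}p(R)\qquad\text{for all }R. \tag{10}
$$

Discard the paths that contain a leftover block. Replace the blocks of the other paths by their segments, obtaining $\Pi^{(i)}$. There are at most $N^4$ groups, so at most $N^{-6}$ of the mass is lost.

Contraction only removes links. Hence $\Pi^{(i)}_{\mathcal C}[R]\le\Pi_{\mathcal C}[R]\le Np(R)$ at every depth. Comparing $R_0$ with the empty set gives $2^{|R_0|}\le N^{11}$. So every segment has at most $\ell$ links, and every block has at most $h\ell$. At depth $d$, each path is a single segment.

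**Tests at higher depth.** A test at depth $i$ has $\mathcal C$ and $b$ as before, and a nonnegative function $g$ on segments. We extend $g$ additively to blocks and paths. We require $\Pi^{(i)}_{\mathcal C}(g)\le b$, and $g\le1$ on every concatenation of segments with matching endpoints. The original tests are tests at depth $0$, supported on first segments.

From a test at depth $i-1$ and a set $R$ of at most $h\ell$ links with $p(R)>0$, define

$$
g_R(I)=\frac{\sum_{\zeta}\mathfrak m_I(\zeta)\,g(\zeta)\,\mathbf 1\{R\subseteq\zeta^\circ\}}{2^{|R|}p(R)}.
$$

For $R\ne\emptyset$, also define $1_R(I)$ by the same formula with $g(\zeta)$ replaced by $1$.

These are tests at depth $i$, with the same $\mathcal C$ and $b$. For $R=\emptyset$, both requirements follow by averaging. For $R\ne\emptyset$, at most one segment of a path contributes, and by (10) it contributes at most one. The integral is then at most $\Pi^{(i-1)}_{\mathcal C}[R]/p(R)\le b$. The total number of tests is $\exp(O(dh\ell\log N))$.

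**Expansion.** Give each slot of the horizon $d\ell+1$ disjoint sets of $L$ physical slots. One set is for depth $d$, and $\ell$ sets are for each expansion. This takes $(d\ell+1)LT'\le N^\delta T'$ slots. A route has at most one link in each slot of the horizon, so every placement preserves time order.

We construct measures $F^{(i)}$ on depth-$i$ paths whose links are placed in physical slots where they are scheduled. Put $\beta_i=4(8\ell)^{d-i}$. The invariant is that, for every test at depth $i$ and every physical link $a$,

$$
F^{(i)}_{\mathcal C}(g)\le\beta_ib,\qquad F^{(i)}_{\mathcal C}[a]\le\beta_ib. \tag{11}
$$

Call $\prod_{a\in S}\kappa/(Lp_a)$ the *weight* of a scheduled placement of a set $S$. To obtain $F^{(d)}$, replace each path of $\Pi^{(d)}$ by all its scheduled placements, multiplying its mass by their weights. Then $\mathbb E|F^{(d)}|=|\Pi^{(d)}|$.

For a test, $F^{(d)}_{\mathcal C}(g)=Z(\nu)$ with $\nu[R]\le bp(R)$ for all $R$. The load on a physical copy of $a$ is at most $\kappa Z(\nu_a)/(Lp_a)$. Here $\nu_a$ consists of the link sets containing $a$, with $a$ removed, so $\nu_a[R]\le bp_ap(R)$. Thus (11) holds at depth $d$, unless one of the upper-tail events in (9) occurs.

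Now suppose $F^{(i)}$ is given, and use $\ell$ fresh sets of physical slots. For a segment $I$, consider every block $\zeta\in I$ with every scheduled placement of $\zeta^\circ$ within one of these $\ell$ sets. Give this choice mass $\mathfrak m_I(\zeta)$ times its weight, and let $Z_I$ be the total mass. By (9) and (10),

$$
\Pr(Z_I<\tfrac12)\le(7/8)^\ell.
$$

Discard the paths that contain a segment with $Z_I<1/2$. In every other path, replace each segment independently by one of its choices, drawn with probability proportional to mass. This defines $F^{(i-1)}$. Loads on links placed earlier do not increase.

For a test at depth $i-1$, let $\nu$ give the set $\zeta^\circ$ mass $F^{(i)}_{\mathcal C}(I)\,\mathfrak m_I(\zeta)\,g(\zeta)$, summed over $I$ and $\zeta$. Here $F^{(i)}_{\mathcal C}(I)$ is the mass of paths through $I$. By (11),

$$
\nu[R]=2^{|R|}p(R)\,F^{(i)}_{\mathcal C}(g_R)\le\beta_ib\,2^{|R|}p(R).
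$$

Apply (9) in each of the $\ell$ sets. Since $Z_I\ge1/2$, this gives $F^{(i-1)}_{\mathcal C}(g)\le8\ell\beta_ib$.

For a newly placed link $a$, define $\nu_a$ in the same way, omitting $g$, keeping only the sets that contain $a$, and removing $a$. The tests $1_{R\cup\{a\}}$ give $\nu_a[R]\le2p_a\beta_ib\,2^{|R|}p(R)$. By (9), the load on each physical copy of $a$ is at most $16\kappa\beta_ib/L\le\beta_ib$. This proves (11) at depth $i-1$.

**Mass.** Since $q=h\ell^3$, the probability that any of the upper-tail events occurs is at most $N^{-20}$. Put $F=0$ in that case, and $F=F^{(0)}/\beta_0$ otherwise. Then all tests hold surely.

By (8), $\mathbb E|F^{(d)}|^2\le2N^2$. By the Cauchy–Schwarz inequality, the exceptional event costs expected mass at most $2N^{-9}$. Contraction costs at most $dN^{-6}$, and small normalizers cost at most $dN^2(7/8)^\ell$. As $\beta_0=\ell^{O(1/\delta)}$, we obtain $\mathbb E|F|\ge|\Pi|/\ell^{O(1/\delta)}-N^{-4}$. ∎
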